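\documentclass[12pt]{article}
\usepackage{times,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{exam}[theorem]{Example}
\newtheorem{defin}[theorem]{Definition}
\newcommand{\bbox}{\vrule height7pt width4pt depth1pt}
\newenvironment{example}{\begin{exam}\rm}{\hfill$\bbox$\end{exam}}
\newenvironment{definition}{\begin{defin}\rm}{\hfill$\bbox$\end{defin}}
\newenvironment{proof}[1][Proof]{\noindent{\bf #1.}}{\hfill$\bbox$\par\medskip}

\newcommand{\Oo}{\Omega}
\newcommand{\oo}{\omega}
\newcommand{\ffi}{\varphi}
\newcommand{\inner}{\mathit{in}}
\newcommand{\ou}{\mathit{out}}
\newcommand{\vDashi}{\vDash^{\inner}}
\newcommand{\vDasho}{\vDash^{\ou}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Mfs}{\mathcal{M}^{\mathit{fs}}}
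\newcommand{\Mcp}{\mathcal{M}^{\mathit{cp}}}
\newcommand{\fin}{\mathit{fin}}
\newcommand{\pr}{\mathit{pr}}
\newcommand{\EB}{\mathit{EB}}
\newcommand{\CB}{\mathit{CB}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\inc}{\mathit{inc}}
\newcommand{\dec}{\mathit{dec}}
\newcommand{\zero}{\mathit{zero}}
\newcommand{\imp}{\Rightarrow}
\renewcommand{\iff}{\Leftrightarrow}

\title{What an ambiguous language determines\\
under a common prior is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halpern and Kets translate their logic of ambiguity into a richer language
that can mention each agent's interpretation. We ask how far the translation
can be reversed. Call a formula of the richer language \emph{determined} if
its truth value is fixed by the ambiguous formulas that are true under
innermost scope. If beliefs are unrestricted, the determined formulas are, up
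to equivalence, just the translations. We show that with two or more agents
and a full-support common prior, they have no effective characterization:
being determined is $\Pi^0_1$-complete over finite structures and
$\Pi^1_1$-complete over countable structures. The lower bounds need only two
primitive propositions, of which one is ambiguous, on an event of arbitrarily
small probability. If the agents may have different full-support priors, the
problem is decidable.
\end{abstract}

\section{Introduction}\label{sec:intro}

When we model agents who attach different meanings to the same words, there
are two languages in play: the one that the agents use, and the one that we
use to describe them. Suppose that two analysts, Ann and Bob, differ on what
it takes for a market to be ``overheated''. In their own language, we can say
that Ann believes that Bob believes that the market is overheated. A modeler
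may also want to say that Ann believes that the market is overheated \emph{in
Bob's sense of the word}. Sometimes a claim of the second kind is settled by
claims of the first kind, and sometimes it is not.

Halpern and Kets (2014) formalize both languages. In their \emph{ambiguous}
language, each agent has her own interpretation of a primitive proposition
$p$. Under their innermost-scope semantics, $p$ is interpreted by the agent
whose beliefs are being described. Their second language, which we call
\emph{explicit}, has a proposition $(p,j)$ for agent $j$'s interpretation of
$p$. They prove that ambiguity does not affect which formulas are valid, and
that every ambiguous formula can be translated into the explicit language.
They also point out that the explicit language can say more.

It is natural to try to improve the translation theorem to a characterization.
Say that an explicit formula is \emph{determined} if any two situations that
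satisfy the same ambiguous formulas agree on it. These are the modeler's claims
that could be checked against a complete record of what is true in the agents'
language. Every translation is determined. If beliefs are unrestricted, the
converse follows easily from a construction of Halpern and Kets: every
determined formula is equivalent to a translation.

However, the logic was developed to explain how agents with a \emph{common
prior} can agree to disagree, despite the theorem of Aumann (1976); see Halpern
and Kets (2012). Our main result is that, given a common prior with full
support, the converse fails and cannot be repaired. Whether a formula is
determined is a $\Pi^0_1$-complete problem over finite structures, and a
$\Pi^1_1$-complete problem over countable structures. As a consequence, no
recursively enumerable set of formulas captures the determined ones up to
equivalence. Two agents and two primitive propositions suffice, and the
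ambiguity can be confined to one proposition and to an event of arbitrarily
small probability. It matters that the prior is common: if the agents may have
different full-support priors, the problem is decidable. Validity under a
full-support common prior is also decidable.

The reason is that an agent may have information that makes no difference to
any ambiguous formula. With a common prior, such information has a
distribution, and must satisfy certain independence conditions in order to
stay hidden. We arrange these conditions so that either nothing is hidden, or
the distributions of the hidden information trace out a run of a counter
machine.

Characterizing a language by an invariance property is a familiar idea in modal
logic, going back to van Benthem (1983). In his theorem the larger language,
first-order logic, is undecidable, but the invariant formulas have a simple
syntax. Here the situation is reversed. The closest undecidability result that
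we know of is due to Kuijer, Tan, Wolter, and Zakharyaschev (2025). They show
that it is undecidable whether two formulas of graded modal logic with inverses
and nominals can be separated by a formula without counting. Like us, they use
counter machines, with counters stored as powers of 2. But their reduction has
two unrelated formulas to work with; for a formula and its negation, they show
that the problem is decidable in that logic. Our problem concerns a formula and
its negation, so we must rule out every unintended way of changing its truth
value.

There are also connections to game theory, where information that is not
reflected in hierarchies of beliefs has been studied by, among others, Ely and
P\k{e}ski (2006), Liu (2015), and Perea and Kets (2015). Our
Lemmas~\ref{lem:types} and~\ref{lem:prior} adapt basic facts from that
literature, and from the theory of probabilistic bisimulation (Larsen and Skou
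1991), to innermost scope. The use of pairwise independence to force a uniform
distribution is due to Zhang and Yeung (1997). Li (2022) used it to prove that
the implication problem for conditional independence is undecidable. His random
variables have ranges of unbounded size; ours are bits, and it is the number of
distributions that is unbounded.

We review the two languages in Section~\ref{sec:model}, and deal with the case
where there is no common prior in Section~\ref{sec:noprior}. The lower bounds
are proved in Section~\ref{sec:main}. In Section~\ref{sec:limits} we draw the
consequences for the translation theorem, and show that the theorem on validity
also fails in a strong sense under a common prior. Section~\ref{sec:concl}
discusses what remains open.

\section{Syntax and Semantics}\label{sec:model}

\subsection{Syntax}

Fix a set $N=\{1,\ldots,n\}$ of agents, with $n\ge2$, and a finite nonempty set
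$\Phi$ of primitive propositions. The \emph{ambiguous formulas} are built from
$\Phi$ using negation, conjunction, common-belief operators $\CB_G$ for
nonempty $G\subseteq N$, and \emph{$j$-probability formulas}
\[
a_1\pr_j(\ffi_1)+\cdots+a_k\pr_j(\ffi_k)\ge b,
\]
where $j\in N$ and $a_1,\ldots,a_k,b$ are rational. We write $B_j\ffi$ for
$\pr_j(\ffi)\ge1$ and $\EB_G\ffi$ for $\bigwedge_{j\in G}B_j\ffi$, and use other
standard abbreviations freely. The \emph{explicit formulas} are built in the
same way from $\Phi\times N$.

\subsection{Structures and priors}

A \emph{structure} $M$ consists of a countable (possibly finite) set $\Oo$ of
states and, for each agent $j$, a partition $\Pi_j$ of $\Oo$, a probability
measure on each cell of $\Pi_j$, and an interpretation $\pi_j$ mapping states to
truth assignments to $\Phi$. We write $\Pi_j(\oo)$ for the cell containing
$\oo$, and $\mu_{j,\oo}$ for its measure, viewed as a measure on $\Oo$. All sets
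are measurable. We consider three classes:
\begin{itemize}
\item $\M$ consists of all structures.
\item $\Mfs$ consists of the structures with \emph{full support}, where
$\mu_{j,\oo}(\oo)>0$ for all $j$ and $\oo$. Equivalently, each agent $j$ has a
prior $\nu_j$ that is positive on every state, and
$\mu_{j,\oo}=\nu_j(\cdot\mid\Pi_j(\oo))$.
\item $\Mcp$ consists of the structures in $\Mfs$ where the $\nu_j$ can be
taken to be a single \emph{common prior} $\nu$.
\end{itemize}
The subscript $\fin$ restricts a class to its finite structures.

Following Halpern and Kets (2014), we write $(M,\oo,i)\vDashi\ffi$ if the
ambiguous formula $\ffi$ is true at $\oo$ according to $i$ under
\emph{innermost scope}. A primitive proposition is evaluated using $\pi_i(\oo)$,
and the connectives are classical. A $j$-probability formula as above is true
if
\[
\sum_{l=1}^k a_l\,\mu_{j,\oo}(\{\oo':(M,\oo',j)\vDashi\ffi_l\})\ge b,
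\]
and $\CB_G\ffi$ is true if $\EB_G^k\ffi$ is true for all $k\ge1$.
\emph{Outermost scope}, $\vDasho$, is defined in the same way, except that the
formulas $\ffi_l$ continue to be evaluated according to $i$.

For an explicit formula $\theta$, no agent is needed, and we write
$(M,\oo)\vDash\theta$. The proposition $(p,j)$ is true at $\oo$ if $\pi_j(\oo)$
makes $p$ true, and the other clauses are the obvious ones. The
\emph{$G$-component} of $\oo$ is the smallest set containing $\oo$ that is a
union of cells of $\Pi_j$ for each $j\in G$. With full support,
\begin{equation}\label{eq:CB}
(M,\oo)\vDash\CB_G\theta\ \text{ iff $\theta$ holds throughout the $G$-component
of $\oo$.}
\end{equation}

The translation theorem (Halpern and Kets 2014, Theorem 4.1) says that from an
ambiguous formula $\ffi$ and an agent $i$, we can compute explicit formulas
$\ffi_i^\inner$ and $\ffi_i^\ou$ that hold at $(M,\oo)$ exactly when
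$(M,\oo,i)\vDashi\ffi$ and $(M,\oo,i)\vDasho\ffi$, respectively. The formula
$\ffi_i^\ou$ is obtained by replacing each $p$ by $(p,i)$.

\subsection{Determined formulas}

\begin{definition}
Write $(M,\oo)\equiv_i(M',\oo')$ if the same ambiguous formulas are true at
$(M,\oo,i)$ and $(M',\oo',i)$ under innermost scope. An explicit formula
$\theta$ is \emph{$i$-determined} in a class $\N$ if it has the same truth value
at $(M,\oo)$ and $(M',\oo')$ whenever $M,M'\in\N$ and
$(M,\oo)\equiv_i(M',\oo')$.
\end{definition}

Each of the classes above is closed under taking the disjoint union of two
structures. So $\theta$ fails to be $i$-determined in one of them iff a single
structure in the class has two $\equiv_i$-equivalent states that disagree on
$\theta$. We call such a structure a \emph{counterexample} for $\theta$.

Under innermost scope, the truth of a probability formula does not depend on the
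agent evaluating it. Let $T_j(\oo)$, the \emph{type} of $j$ at $\oo$, be the set
of ambiguous $j$-probability formulas true at $\oo$, and let
$T=(T_1,\ldots,T_n)$. The function $T_j$ is constant on the cells of $\Pi_j$.
Since $\EB_G^k\ffi$ is a conjunction of probability formulas,
\begin{equation}\label{eq:equiv}
(M,\oo)\equiv_i(M',\oo')\ \text{ iff }\ \pi_i(\oo)=\pi'_i(\oo')\text{ and }
T(\oo)=T(\oo').
\end{equation}

\begin{lemma}\label{lem:types}
Let $M$ be a structure.
\begin{itemize}
\item[(a)] The distribution of $(\pi_j,T)$ under $\mu_{j,\oo}$ depends only on
$T_j(\oo)$.
\item[(b)] Let $\tau=(\tau_1,\ldots,\tau_n)$, where $\tau_j$ is a function on
$\Oo$ that is constant on the cells of $\Pi_j$. If, for each $j$, the
distribution of $(\pi_j,\tau)$ under $\mu_{j,\oo}$ depends only on
$\tau_j(\oo)$, then $T$ is a function of $\tau$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), fix a state, and list the formulas $\ffi_1,\ffi_2,\ldots$ true there
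according to $j$. By \eqref{eq:equiv}, the states with the same value of
$(\pi_j,T)$ are those where all these formulas are true according to $j$. The
probability of this event is the limit of the probabilities that $j$ assigns to
$\ffi_1\wedge\cdots\wedge\ffi_k$. Each of these is fixed by $T_j(\oo)$, which
records all its rational lower bounds.

For (b), call $\ffi$ \emph{good} if, for each $i$, its truth according to $i$ is
a function of $(\pi_i,\tau)$. Primitive propositions are good, as are Boolean
combinations of good formulas. By hypothesis, the truth of a $j$-probability
formula with good arguments is a function of $\tau_j$. In particular, if $\ffi$
is good, then so is each $\EB^k_G\ffi$, and hence so is $\CB_G\ffi$. Thus all
formulas are good, and $T_j$ is a function of $\tau_j$.
\end{proof}

To compare two structures, we apply the lemma to their disjoint union.

\begin{example}\label{ex:simple}
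Suppose that there are two agents and two equally likely states. Agent 2 cannot
distinguish the states, and interprets $p$ as true in just one of them. All
other truth values are false. By Lemma~\ref{lem:types}(b), with $\tau$ constant,
it makes no difference to any ambiguous formula whether agent 1 can distinguish
the states. So $B_1(p,2)$ is not $i$-determined in $\Mcp_\fin$, for either $i$.
On the other hand,
\[
B_1(p,2)\wedge\CB_N\bigl(B_2(p,2)\vee B_2\neg(p,2)\bigr)
\]
is $i$-determined in $\Mfs$, where it is equivalent to the innermost-scope
translation of $B_1B_2p\wedge\CB_N(B_2p\vee B_2\neg p)$.
\end{example}

\section{Without a common prior}\label{sec:noprior}

If beliefs are unrestricted, the translation can be reversed by simply erasing
the agents from the propositions. Let $\theta^\circ$ be the result of replacing
each $(p,j)$ in $\theta$ by $p$.

\begin{proposition}\label{pro:converse}
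An explicit formula $\theta$ is $i$-determined in $\M$ iff it is equivalent in
$\M$ to $(\theta^\circ)_i^\inner$. The same is true for $\M_\fin$.
\end{proposition}

\begin{proof}
Translations are clearly $i$-determined. For the converse, we use the structure
from the proof of Theorem 3.1 of Halpern and Kets (2014). Given $M$, let $M'$
have state space $\Oo\times N$. At $(\oo,j)$, every agent uses the truth
assignment $\pi_j(\oo)$. Agent $k$'s cell there is $\Pi_k(\oo)\times N$, and her
measure is the copy of $\mu_{k,\oo}$ on $\Oo\times\{k\}$.
Lemma~\ref{lem:types}(b), with $\tau_k$ equal to $\Pi_k(\oo)$ at both $\oo$ and
$(\oo,j)$, gives $(M,\oo)\equiv_i(M',(\oo,i))$. Since there is no ambiguity in
$M'$, the formulas $\theta$ and $(\theta^\circ)_i^\inner$ agree at $(\oo,i)$. If
both are $i$-determined, they also agree at $(M,\oo)$.
\end{proof}

So in $\M$ our problem reduces to validity. The structure $M'$ does not have
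full support, and for $\Mfs$ we need a different argument. We start with two
routine tools.

\begin{lemma}\label{lem:search}
Given $\theta$, $i$, and $m$, it is decidable whether $\theta$ has a
counterexample in $\Mfs$ with at most $m$ states, and whether it is satisfied in
a structure in $\Mfs$ with at most $m$ states. The same is true for $\Mcp$.
\end{lemma}

\begin{proof}
Go through the finitely many choices of partitions, interpretations, truth sets
for the subformulas of $\theta$, and functions $\tau_j$ into $\{1,\ldots,m\}$
that are constant on cells, such that two states agree on $(\pi_i,\tau)$ and
disagree on $\theta$. The truth conditions for propositions, connectives, and
(by \eqref{eq:CB}) common belief can be checked directly. The truth conditions
for probability formulas and the hypothesis of Lemma~\ref{lem:types}(b) are
polynomial equations and inequalities in the priors, and the solvability of such
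a system over the reals is decidable (Tarski 1951). Each solution is a
counterexample, by Lemma~\ref{lem:types}(b). No counterexample is missed, since
by Lemma~\ref{lem:types}(a) we can let $\tau_j$ number the types of $j$. For
satisfiability, omit $\tau$.
\end{proof}

The second tool is filtration. Let $M\in\Mfs$, and let $\Gamma$ be a finite set
of explicit formulas that includes $\Phi\times N$ and is closed under
subformulas. Let $\alpha(\oo)$ be the set of formulas in $\Gamma$ true at $\oo$.
Let $\alpha_j(\oo)$ consist of those that are $j$-probability formulas or have
the form $\CB_G\psi$ with $j\in G$. By \eqref{eq:CB}, $\alpha_j$ is constant on
the cells of $\Pi_j$. Given further functions $\tau_j$ that are constant on
these cells, put $q=(\alpha,\tau)$. A \emph{quotient} of $M$ is a structure with
state space $q(\Oo)$ such that
\begin{itemize}
\item the interpretations are read off from $\alpha$;
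\item two states are in the same cell for $j$ iff they agree on
$(\alpha_j,\tau_j)$;
\item the measure on such a cell is the image under $q$ of a mixture, with
positive weights, of the measures on all the cells of $\Pi_j$ with that value of
$(\alpha_j,\tau_j)$.
\end{itemize}

\begin{lemma}\label{lem:quotient}
A quotient has full support, and the same formulas of $\Gamma$ are true at $\oo$
and at $q(\oo)$.
\end{lemma}

\begin{proof}
Full support holds because the weights are positive. We proceed by induction on
formulas; only two cases need comment. All the cells in a mixture agree on each
$j$-probability formula in $\Gamma$, and both a linear inequality and its
negation are preserved by mixtures. If $\CB_G\psi\in\alpha(\oo)$, then
$\CB_G\psi\in\alpha(\oo')$, and hence $\psi\in\alpha(\oo')$, for every $q(\oo')$
in the $G$-component of $q(\oo)$. If $\CB_G\psi$ fails at $\oo$, then $\psi$
fails at some $\oo'$ in the $G$-component of $\oo$, and $q(\oo')$ is in the
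$G$-component of $q(\oo)$.
\end{proof}

\begin{theorem}\label{thm:fs}
An explicit formula is $i$-determined in $\Mfs$ iff it is $i$-determined in
$\Mfs_\fin$, and this property is decidable.
\end{theorem}

\begin{proof}
Let $M\in\Mfs$ be a counterexample for $\theta$, and let $\Gamma$ consist of
$\Phi\times N$ and the subformulas of $\theta$. Define
\[
\tau_j(\oo)=\{\alpha_j(\oo'):T_j(\oo')=T_j(\oo)\};
\]
this is a function of $T_j(\oo)$. For each value $A$ of $\tau_j$, give positive
weights $w(a)$, summing to 1, to the types $a$ of $j$ that yield the value $A$.
For each such $a$ and each $\beta\in A$, there is at least one cell of $\Pi_j$
with $T_j=a$ and $\alpha_j=\beta$. Divide $w(a)$ among these cells in positive
shares. This gives a mixture for each value $(\beta,A)$ of $(\alpha_j,\tau_j)$,
and hence a quotient.

Since $\tau$ is a function of $T$, Lemma~\ref{lem:types}(a) shows that the
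distribution of $(\pi_j,\tau)$ under a mixture depends only on the total weights
$w(a)$. So it depends on $A$, but not on $\beta$. By Lemma~\ref{lem:types}(b),
$q$ maps $\equiv_i$-equivalent states to $\equiv_i$-equivalent states. By
Lemma~\ref{lem:quotient}, the quotient is thus a counterexample. It has at most
$2^{|\Gamma|+n2^{|\Gamma|}}$ states, so Lemma~\ref{lem:search} completes the
proof.
\end{proof}

We also record a standard fact (cf.\ Halpern 2002).

\begin{proposition}\label{pro:valid}
The same explicit formulas are valid in $\Mcp$ and $\Mcp_\fin$, and validity in
these classes is decidable.
\end{proposition}

\begin{proof}
Take $\tau$ to be constant, and weight each cell in proportion to its prior
probability. The quotient has at most $2^{|\Gamma|}$ states, and the image of
$\nu$ is a common prior for it. Now apply Lemmas~\ref{lem:quotient}
and~\ref{lem:search}.
\end{proof}

The last two proofs make different demands on the weights. To preserve
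equivalence, we needed the weight of a type to be independent of $\beta$. To
preserve the common prior, we let the prior dictate the weights. As we now show,
no finite construction can do both.

\section{A common prior leads to undecidability}\label{sec:main}

Suppose that $\Phi$ contains two propositions $p$ and $r$. Adapting a notion of
Halpern and Kets (2012), say that a structure in $\Mcp$ is
\emph{$\epsilon$-ambiguous} if the agents interpret all propositions other than
$p$ in the same way, and the set of states where they differ on $p$ has
probability at most $\epsilon$ under some common prior for the structure.

\begin{theorem}\label{thm:main}
Let $n\ge2$, $|\Phi|\ge2$, and $i\in N$. The problem of whether an explicit
formula is $i$-determined is
\begin{itemize}
\item[(a)] $\Pi^0_1$-complete in $\Mcp_\fin$;
\item[(b)] $\Pi^1_1$-complete in $\Mcp$.
\end{itemize}
The lower bounds hold for formulas of the form $\ffi_2^\ou$. For every
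$\epsilon>0$, they continue to hold if the classes are restricted to
$\epsilon$-ambiguous structures.
\end{theorem}

The restriction to formulas $\ffi_2^\ou$ means that the lower bounds can be
stated without the explicit language. They apply to the question of whether the
truth of $\ffi$ under outermost scope is fixed by what is true under innermost
scope. The proof takes up the rest of this section.

\subsection{Hidden information}

What we need from the common prior is that information not reflected in an
agent's type has a distribution, which is unaffected by the other types and by
her own interpretation.

\begin{lemma}\label{lem:prior}
Let $M\in\Mcp$, let $Z$ be a function that is constant on the cells of $\Pi_j$,
and let $a=(a_1,\ldots,a_n)$ be a value of $T$. Conditional on $T=a$, the
variable $Z$ is independent of $\pi_j$, and has the same distribution as it does
conditional on $T_j=a_j$.
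\end{lemma}

\begin{proof}
By Lemma~\ref{lem:types}(a), $\mu_{j,\oo}(\pi_j=v,\,T=a)$ has the same value
$\gamma(v)$ on all cells of type $a_j$. Summing over those of these cells on
which $Z=z$, we get
\[
\nu(Z=z,\ \pi_j=v,\ T=a)=\nu(Z=z,\ T_j=a_j)\,\gamma(v).
\]
Both claims follow from this factorization.
\end{proof}

\subsection{Storing counters in distributions}

A (nondeterministic) \emph{counter machine} $\A$ has $d$ counters, a finite set
$U$ of control states, an initial state $u_0$, sets $H,R\subseteq U$ of
\emph{halting} and \emph{marked} states, and finitely many transitions. Each
transition leads from one control state to another and carries an operation
$\inc_k$, $\dec_k$, or $\zero_k$. The first adds 1 to counter $k$. The second
subtracts 1, and is possible only if the counter is positive. The third changes
no counter, and is possible only if counter $k$ is 0. A \emph{run} is a sequence
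of configurations $(u,\m)\in U\times\mathbb{N}^d$ that starts at
$(u_0,\mathbf{0})$ and follows the transitions. It is \emph{halting} if it is
finite and ends in $H$, and \emph{recurring} if it visits $R$ infinitely often.

We use two known facts. Whether a machine has a halting run is $\Sigma^0_1$-hard
(Minsky 1967). Whether a machine with $H=\emptyset$ has a recurring run is
$\Sigma^1_1$-hard (Alur and Henzinger 1994, building on Harel, Pnueli, and Stavi
1983).

We may assume that $u_0\notin H$, that no transition enters $u_0$, that no
transition leads from a control state to itself, and that
\begin{equation}\label{eq:clock}
\text{all runs that end in a given configuration have the same length.}
\end{equation}
To arrange this, add a counter, and route each transition through a new control
state whose only outgoing transition increments that counter. Then add a new
initial state, with a zero test leading to the old one.

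The hidden information will be a vector in $\Sigma=\{0,1\}^{d+2}$, whose
coordinates we call $X,Y,Q_1,\ldots,Q_d$. The idea is that $Q_k=1$ with
probability $2^{-m_k}$, where $m_k$ is the value of counter $k$. The bit $X$ is a
fair coin used to halve this probability. The bit $Y$ is shared between
consecutive steps, so that if anything is hidden at one step, then something is
hidden at the neighboring steps.

A \emph{test} is one of the following pairs $(f,g)$ of functions on $\Sigma$,
where $\oplus$ is addition mod 2 and $1\le k\le d$:
\[
(Y,\,X),\quad (X\oplus Y,\,Y),\quad (X,\,X\oplus Y),\quad (X,\,Q_k),\quad
((Y,Q_k),\,X\oplus Q_k).
\]
For each coordinate $Z$, let $t_Z$ be the test whose second component is $Z$. A
distribution on $\Sigma$ is \emph{admissible} if it makes $f$ and $g$
independent for every test $(f,g)$.

With each transition $e$ we associate two functions $f_e^-$ and $f_e^+$ on
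$\Sigma$. Both are equal to $(Y,Q_1,\ldots,Q_d)$, except that $Q_k$ is replaced
by the product $XQ_k$ in $f_e^-$ if $e$ carries $\inc_k$, and in $f_e^+$ if $e$
carries $\dec_k$. Finally, for $\m\in\mathbb{N}^d$, let $\rho^{\m}$ be the
distribution under which the coordinates are independent, $X$ and $Y$ are
uniform, and $Q_k=1$ with probability $2^{-m_k}$.

\begin{lemma}\label{lem:admissible}
\mbox{}
\begin{itemize}
\item[(a)] Each $\rho^{\m}$ is admissible. If $e$ takes the counters from $\m$
to $\m'$, then the distribution of $f_e^-$ under $\rho^{\m}$ is that of $f_e^+$
under $\rho^{\m'}$.
\item[(b)] Under an admissible distribution that is not a point mass, each of
$X$, $Y$, and $X\oplus Y$ is uniform. Hence no first component of a test, and no
function $f_e^\pm$, is almost surely constant.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is immediate from the definitions. For (b), let $x$, $y$, and $z$ be
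the expectations of $(-1)^X$, $(-1)^Y$, and $(-1)^{X\oplus Y}$. The first three
tests give $z=xy$, $x=yz$, and $y=xz$. So $x=xy^2$ and $y=x^2y$. It follows that
either $x=y=z=0$ or $x^2=y^2=1$. In the second case $X$ and $Y$ are almost surely
constant. The last test then makes each $Q_k$ independent of itself, so the
distribution is a point mass.
\end{proof}

\subsection{Describing a machine}

In the structures that we want to describe, agent 1 knows a control state and a
vector in $\Sigma$. Agent 2 knows a \emph{label}, which is either a transition
or a pair $(u,t)$ consisting of a control state and a test. He also knows one
function $f$ of agent 1's vector, while his interpretation of $p$ is another
function $g$ of it.

To make this precise, say that $(u,\ell)$ is a \emph{port} if $u\in U$ and one
of the following holds. In each case we define a pair of functions
$(f_{u,\ell},g_{u,\ell})$:
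\begin{itemize}
\item $\ell=(u,t)$ for a test $t$, and the pair is $t$;
\item $\ell$ is a transition $e$ leaving $u$, and the pair is $(f_e^-,0)$;
\item $\ell$ is a transition $e$ entering $u$, and the pair is $(f_e^+,0)$.
\end{itemize}
Choose distinct rationals $c_\ell\in(0,1)$, one for each label. For labels
$\ell$, control states $u$, and coordinates $Z$, define
\begin{align*}
\sigma_\ell &:= \bigl(\pr_2((r,2))=c_\ell\bigr),\\
\kappa_u &:= \neg B_1\neg\sigma_{(u,t_X)},\\
\widehat Z &:= B_1\Bigl(\bigl(\textstyle\bigvee_{u\in U}\sigma_{(u,t_Z)}\bigr)
 \imp(p,2)\Bigr).
\end{align*}
In any structure, let $S(\oo)\in\Sigma$ be the vector of truth values of
$\widehat X,\widehat Y,\widehat Q_1,\ldots,\widehat Q_d$ at $\oo$. The function
$S$ is constant on agent 1's cells. For a function $f$ on $\Sigma$, let
$[f(S)=y]$ be a Boolean combination of the formulas $\widehat Z$ saying that
$f(S)=y$. For each value $y$ taken by one of the functions $f_{u,\ell}$, put
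\[
\eta_y:=\bigvee_{(u,\ell)\text{ a port}}
\bigl(\kappa_u\wedge\sigma_\ell\wedge[f_{u,\ell}(S)=y]\bigr).
\]
Let $\mathit{leave}_u$ and $\mathit{enter}_u$ be the disjunctions of the
$\sigma_e$ over the transitions leaving $u$ and entering $u$, respectively. Let
$\lambda$ be the conjunction of the following formulas.
\begin{description}
\item[L1.] Exactly one $\kappa_u$ holds, and $\kappa_u\wedge\sigma_\ell$ holds
for some port $(u,\ell)$.
\item[L2.] $\kappa_u\imp\neg B_1\neg\sigma_{(u,t)}$, for all $u$ and all tests
$t$;\\
$\kappa_u\imp\neg B_1\neg\mathit{leave}_u$, for $u\notin H$;\\
$\sigma_e\imp\neg B_2\neg\kappa_v$, for each transition $e$ entering $v$.
\item[L3.] $(\kappa_u\wedge\sigma_\ell)\imp((p,2)\iff[g_{u,\ell}(S)=1])$, for
each port $(u,\ell)$.
\item[L4.] $\eta_y\imp B_2\eta_y$, for each $y$.
\item[L5.] $\kappa_{u_0}\imp\widehat Q_k$, for each $k$;\\
$\sigma_e\imp\widehat Q_k$, for each transition $e$ that carries $\zero_k$.
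\item[L6.] $\kappa_u\imp\pr_1(\mathit{leave}_u)\ge\pr_1(\mathit{enter}_u)$, for
$u\notin H\cup R$;\\
$\sigma_e\imp\pr_2(\kappa_v)\ge\pr_2(\kappa_u)$, for each transition $e$ from
$u$ to $v$.
\end{description}
Roughly speaking, L6 says that the prior probability of a step can decrease only
at a halting or marked state. It matters only for infinite structures. Our
formula is
\[
\theta_\A:=\kappa_{u_0}\wedge\CB_{\{1,2\}}\lambda.
\]
It can be computed from $\A$. Since it mentions only $(p,2)$ and $(r,2)$, it has
the form $\ffi_2^\ou$.

\subsection{From runs to structures}

\begin{lemma}\label{lem:build}
Suppose that $\A$ has a halting or recurring run, and let $\epsilon>0$. Then
there are $\epsilon$-ambiguous structures $M,M'\in\Mcp$ and a state $\oo$ such
that $(M,\oo)\equiv_i(M',\oo)$ for all $i$, while $\theta_\A$ is true at
$(M,\oo)$ and false at $(M',\oo)$. If the run is halting, $M$ and $M'$ are
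finite.
\end{lemma}

\begin{proof}
Let $(u_h,\m_h)$ be the configuration at position $h$ of the run, and let $e_h$
be the transition from position $h$ to $h+1$. If the run is halting, put $w_h=1$
for all $h$. If it is recurring, cut it into finite blocks just before each
marked position, and put $w_h=2^{-k}/L$ if $h$ is in the $k$th block and that
block has length $L$. In both cases $\sum_hw_h<\infty$, and $w_h=w_{h-1}$
whenever $h\ge1$ and $u_h\notin R$.

We attach \emph{sites} to the positions. For each position $h$ and test $t$,
there is a \emph{test site} attached to $h$, with label $(u_h,t)$ and weight
$\delta w_h$, where $\delta>0$ is chosen below. For each step from $h$ to $h+1$,
there is a \emph{link site} attached to both positions, with label $e_h$ and
weight $w_h$.

A state of $M$ is a tuple $(h,z,s,c)$, where $z$ is a site attached to $h$, $s$
is in the support of $\rho^{\m_h}$, and $c\in\{0,1\}$. Write $\ell$ for the label
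of $z$. Under the common prior, $(h,z)$ has probability proportional to the
weight of $z$. Given $(h,z)$, the components $s$ and $c$ are independent, $s$ has
distribution $\rho^{\m_h}$, and $c=1$ with probability $c_\ell$. Agent 1 observes
$(h,s)$, agent 2 observes $(z,f_{u_h,\ell}(s))$, and any other agents observe
nothing.

Everyone interprets $r$ as true iff $c=1$. Agent 2 interprets $p$ as true iff
$g_{u_h,\ell}(s)=1$. All other truth values are false. The agents differ only on
$p$, and only at test sites. There is at least one link site, since
$u_0\notin H$, so $M$ is $\epsilon$-ambiguous if $\delta$ is small enough.

At $(h,z,s,c)$, the formula $\sigma_{\ell'}$ holds iff $\ell'=\ell$, and
$\kappa_u$ holds iff $u=u_h$. Since the second component of $t_Z$ is $Z$, we have
$S=s$. Now L1, L3, L4, L5, and the first two parts of L2 hold everywhere by
construction. By Lemma~\ref{lem:admissible}(a), at a link site agent 2 considers
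the two positions equally likely, whatever value he observes. This gives the last
parts of L2 and L6. If $u_h\notin H\cup R$, agent 1's probabilities of
$\mathit{leave}_{u_h}$ and $\mathit{enter}_{u_h}$ are in the ratio $w_h:w_{h-1}$,
where $w_{-1}=0$. This gives the first part of L6. Thus $\theta_\A$ holds at every
state with $h=0$.

Let $M'$ be the same as $M$, except that agent 1 observes only $h$. We apply
Lemma~\ref{lem:types}(b) to the disjoint union, with $\tau_1=h$, $\tau_2=z$, and
$\tau_j$ constant for $j>2$. The hypothesis holds for agent 1 because, given $h$,
the pair $(z,c)$ is independent of $s$. For agent 2, given $z$, the bit $c$ is
independent of $(h,s)$. At a test site, $h$ is fixed, and his interpretation of
$p$ is independent of the value that he observes, by admissibility. At a link
site, $p$ is false and the two positions are equally likely. Any other agent has
the same measure in both structures. So $(M,\oo)\equiv_i(M',\oo)$ for all $\oo$
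and $i$.

Finally, in $M'$ the function $S$ is constant on the cell $\{h=0\}$ of agent 1.
But $(p,2)$ takes both truth values at the states in this cell with label
$(u_0,t_X)$. So L3 fails at one of them, and $\theta_\A$ is false throughout the
cell.
\end{proof}

\subsection{From structures to runs}

We must now show that there is no other way for $\theta_\A$ to fail to be
determined.

\begin{lemma}\label{lem:extract}
Suppose that $M,M'\in\Mcp$, that $\theta_\A$ is true at $(M,\oo_0)$ and false at
$(M',\oo_0')$, and that $T(\oo_0)=T(\oo_0')$. Then $\A$ has a halting or
recurring run. If $M$ is finite, then $\A$ has a halting run.
\end{lemma}

\begin{proof}
The hypotheses remain true if we drop all agents but 1 and 2 from the structures
and the language, and then restrict $M$ and $M'$ to the $\{1,2\}$-components of
$\oo_0$ and $\oo_0'$. We do so. By \eqref{eq:CB}, $\lambda$ now holds throughout
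$M$.

\medskip\noindent\emph{Step 1: each type of agent 1 has an admissible
distribution.}
The formulas $\sigma_\ell$ are mutually exclusive. So by L1, each state of $M$
has a unique control state $u$ and label $\ell$, and these form a port. Since
$\sigma_\ell$ concerns agent 2's probability for his own interpretation of $r$,
its truth is a function of $T_2$. By Lemma~\ref{lem:types}(a), the truth of
$\kappa_u$ is then a function of $T_1$. We can therefore speak of the control
state $u(a)$ of a type $a$ of agent 1, and the label $\ell(b)$ of a type $b$ of
agent 2. Here and below, $a$ and $b$ range over types that occur in $M$.

Let $F(\oo)=f_{u,\ell}(S(\oo))$, where $(u,\ell)$ is the port at $\oo$. By L4 and
full support, $F$ is constant on agent 2's cells. Let $\rho_a$ be the
distribution of $S$ given $T_1=a$, and let $\chi_b$ be the distribution of $F$
given $T_2=b$.

Say that $a$ and $b$ are \emph{adjacent} if $(a,b)$ is a value of $T$ in $M$. In
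that case, let $(f,g)$ be the functions of the port $(u(a),\ell(b))$, and
condition on $T=(a,b)$. By Lemma~\ref{lem:prior} for agent 1, $S$ has
distribution $\rho_a$. By the same lemma for agent 2, $F=f(S)$ has distribution
$\chi_b$ and is independent of $\pi_2$. By L3, $g(S)$ is a function of $\pi_2$.
Hence
\begin{equation}\label{eq:edge}
\text{under $\rho_a$, the function $f$ has distribution $\chi_b$ and is
independent of $g$.}
\end{equation}
By L2, for each test $t$, the type $a$ is adjacent to a type with label
$(u(a),t)$. So $\rho_a$ is admissible.

\medskip\noindent\emph{Step 2: no $\rho_a$ is a point mass.}
If $a$ and $b$ are adjacent, then by \eqref{eq:edge} and
Lemma~\ref{lem:admissible}(b), $\rho_a$ is a point mass iff $\chi_b$ is. The
adjacency graph is connected, because $M$ has one component. So if some $\rho_a$
is a point mass, then all are. Suppose that this is so. By full support, $S$ is a
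function of $T_1$ in $M$. By L3, the truth value of $(p,2)$ in $M$ is then a
function of $T$.

We claim that every value of $(\pi_2,T)$ in $M'$ also occurs in $M$. Let $\oo'$
be a state of $M'$ such that $T(\oo')$ occurs in $M$; the state $\oo_0'$ is one.
Apply Lemma~\ref{lem:types}(a) and full support to the two cells containing
$\oo'$. We find that $(\pi'_2(\oo'),T(\oo'))$ occurs in $M$, and so does
$T(\oo'')$ for every $\oo''$ in either cell. Since $M'$ has one component, the
claim follows.

Thus the truth value of $(p,2)$ is a function of $T$ on the disjoint union of $M$
and $M'$. The same is true of each $\sigma_\ell$. This property is preserved by
the connectives and, by Lemma~\ref{lem:types}(a), by forming probability
formulas. Hence it is also preserved by common belief. But $\theta_\A$ is built
from $(p,2)$ and the $\sigma_\ell$ using these operations. So it has the same
truth value at $\oo_0$ and $\oo'_0$, a contradiction.

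\medskip\noindent\emph{Step 3: the types simulate $\A$.}
By Step 2, Lemma~\ref{lem:admissible}(b), and the test $(X,Q_k)$, for all $a$ and
$k$ we have
\begin{equation}\label{eq:half}
\rho_a(XQ_k=1)=\tfrac12\,\rho_a(Q_k=1).
\end{equation}
Say that $a$ \emph{codes} the configuration $(u(a),\m)$ if
$\rho_a(Q_k=1)=2^{-m_k}$ for all $k$. A type codes at most one configuration. By
L5, the type $a_0=T_1(\oo_0)$ codes $(u_0,\mathbf{0})$.

Say that $a'$ is a \emph{successor} of $a$ if both are adjacent to a type $b$
whose label is a transition $e$ from $u(a)$ to $u(a')$. By L2, every $a$ with
$u(a)\notin H$ has a successor. Suppose that $a$ codes $(u,\m)$ and that $a'$ is a
successor, via $b$ and $e$. By \eqref{eq:edge}, $f_e^-$ under $\rho_a$ and $f_e^+$
under $\rho_{a'}$ both have distribution $\chi_b$. Comparing coordinates, we get
$\rho_{a'}(Q_l=1)=2^{-m_l}$ for each counter $l$ that $e$ does not change.
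Moreover, using \eqref{eq:half}:
\begin{itemize}
\item If $e$ carries $\inc_k$, then $\rho_{a'}(Q_k=1)=2^{-(m_k+1)}$.
\item If $e$ carries $\dec_k$, then $\rho_{a'}(Q_k=1)=2^{-(m_k-1)}$. This is a
probability, so $m_k\ge1$.
\item If $e$ carries $\zero_k$, then by L5, $\widehat Q_k$ holds wherever
$T=(a,b)$. Since $S$ has distribution $\rho_a$ on this event, $m_k=0$.
\end{itemize}
So $e$ is possible at $(u,\m)$, and $a'$ codes the resulting configuration. Thus
every sequence of successors starting at $a_0$ codes a run. By \eqref{eq:clock},
no type is repeated in such a sequence. If $M$ is finite, following successors
must therefore lead to a type with control state in $H$, and $\A$ has a halting
run.

\medskip\noindent\emph{Step 4: recurrence.}
Now suppose that $\A$ has no halting run. Then no type reachable from $a_0$ by
successors has its control state in $H$, so each has a successor. To get a
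recurring run, it suffices to show that from each such type $a$ we can reach, in
zero or more steps, a type with control state in $R$.

Suppose that this fails for $a$. Let $D_h$ be the set of types reachable from $a$
in exactly $h$ steps. By \eqref{eq:clock}, the sets $D_h$ are pairwise disjoint.
Let $O$ be the set of states whose label is a transition leaving their control
state, and let $I$ be the set of states whose label is a transition entering it.
Let $O_h$ and $I_h$ be the parts of $O$ and $I$ where $T_1\in D_h$. Let $E_h$ be
the event that agent 2's type is one that occurs in $O_h$. Then
\[
\nu(O_h)\le\nu(E_h\cap O)\le\nu(E_h\cap I)\le\nu(I_{h+1})\le\nu(O_{h+1}).
\]
The first and third inequalities are inclusions, the third by the definition of
successor. For the second, multiply the second part of L6 by the prior
probability of each cell of agent 2 in $E_h$, and sum. For the fourth, do the same
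with the first part of L6 and the cells of agent 1 with types in $D_{h+1}$; their
control states are outside $H\cup R$. By L2, $\nu(O_0)>0$. So we have infinitely
many disjoint events $O_h$, each of probability at least $\nu(O_0)$, which is
impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:equiv} and Lemmas~\ref{lem:build} and~\ref{lem:extract}, $\theta_\A$
is $i$-determined in $\Mcp_\fin$ iff $\A$ has no halting run. If $H=\emptyset$, it
is $i$-determined in $\Mcp$ iff $\A$ has no recurring run. The same lemmas give
these equivalences for the $\epsilon$-ambiguous structures in each class. This
proves the lower bounds.

The upper bound in (a) follows from Lemma~\ref{lem:search}. For (b), a
counterexample can be taken to have $\Oo\subseteq\mathbb{N}$. Its partitions,
prior, and interpretations, together with its truth relations for ambiguous and
explicit formulas, can be coded by one set of natural numbers. It is an
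arithmetical property of a set that it codes a structure in $\Mcp$, that the coded
relations obey the truth conditions (which determine them uniquely), and that two
$\equiv_i$-equivalent states disagree on $\theta$. So having a counterexample is a
$\Sigma^1_1$ property.
\end{proof}

The lower bounds also hold if the common prior is required to be positive only on
every cell, rather than on every state. To see this, use $B_1\theta_\A$ in place of
$\theta_\A$. The proof of Lemma~\ref{lem:build} applies as it stands. Conversely,
suppose that two equivalent states disagree on $B_1\theta_\A$. By
Lemma~\ref{lem:types}(a), their cells for agent 1 contain two states of positive
probability that agree on $T$ and disagree on $\theta_\A$. Deleting the states of
probability 0 changes no truth values at the other states, so
Lemma~\ref{lem:extract} applies.

\section{Consequences for the two languages}\label{sec:limits}

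We can now say how far the translation theorem can be improved. We might have hoped
that, even if Proposition~\ref{pro:converse} fails with a common prior, it could be
restored by adding some operators to the ambiguous language. This is impossible, as
long as the new language can still be effectively translated into the explicit one.

\begin{corollary}\label{cor:nosyntax}
Let $n\ge2$ and $|\Phi|\ge2$, and let $\N$ be $\Mcp$ or $\Mcp_\fin$. There is no
recursively enumerable set $\Delta$ of explicit formulas such that an explicit
formula is $i$-determined in $\N$ iff it is equivalent in $\N$ to a member of
$\Delta$. For $\N=\Mcp$, there is not even a $\Sigma^1_1$ set with this property.
\end{corollary}

\begin{proof}
Equivalence in $\N$ is decidable, by Proposition~\ref{pro:valid}. So if $\Delta$
were recursively enumerable, or $\Sigma^1_1$, the same would be true of the set of
$i$-determined formulas. This contradicts Theorem~\ref{thm:main}.
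\end{proof}

In particular, in each of these classes some determined formula is not equivalent to
a translation. For finite structures, it is easy to exhibit one.

\begin{example}
Let $\A$ have one counter and transitions from $u_0$ to $u_1$, from $u_1$ to $u_2$,
and from $u_2$ to $u_1$, all carrying $\inc_1$. Every control state is marked, and
none is halting. Then $\theta_\A$ is $i$-determined in $\Mcp_\fin$, but not in
$\Mcp$. If it were equivalent to some $\ffi_i^\inner$ in $\Mcp_\fin$, then by
Proposition~\ref{pro:valid} it would be equivalent to it in $\Mcp$, and so would be
$i$-determined there. Thus, in finite structures with a full-support common prior,
the ambiguous formulas together settle whether $\theta_\A$ is true, but no single one
does.
\end{example}

We turn briefly to the theorem on validity (Halpern and Kets 2014, Theorem 3.1). It
implies that all classes lying between the structures without ambiguity and the class
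of all structures have the same valid ambiguous formulas. Halpern and Kets note that
the two extremes come apart under a common prior. In fact, given some extra
propositions, \emph{any} two different classes defined by explicit formulas come
apart. Let $\Phi'$ extend $\Phi$ by two new propositions $p_j^1$ and $p_j^2$ for each
$(p,j)\in\Phi\times N$.

\begin{proposition}\label{pro:pad}
For $k=1,2$, let $\theta_k$ be an explicit formula over $\Phi$, and let $\N_k$ consist
of the structures in $\Mcp$ over $\Phi'$ in which $\theta_k$ is true at every state.
If the same ambiguous formulas over $\Phi'$ are valid in $\N_1$ and $\N_2$ under
innermost scope, then $\N_1=\N_2$.
\end{proposition}

\begin{proof}
Suppose, without loss of generality, that $M\in\N_1\setminus\N_2$. Let $\xi_{p,j}$ be
$\neg(B_1p_j^1\iff B_2p_j^2)$; its truth does not depend on the evaluating agent. Let
$\psi$ be the result of replacing each $(p,j)$ in $\neg\theta_2$ by $\xi_{p,j}$, and
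put
\[
\ffi:=\psi\wedge\CB_N\bigwedge_{(p,j)\in\Phi\times N}B_j(p\iff\xi_{p,j}).
\]
With full support, the second conjunct says that each $\xi_{p,j}$ agrees with $(p,j)$
throughout the $N$-component. So $\ffi$ implies $\neg\theta_2$, and $\neg\ffi$ is
valid in $\N_2$.

To satisfy $\ffi$ in $\N_1$, we use a one-time pad. Let
$v(\oo)\in\{0,1\}^{\Phi\times N}$ list the truth values of the $(p,j)$ at a state
$\oo$ of $M$. Let $M'$ have states $(\oo,z)$, where $z$ is uniform on
$\{0,1\}^{\Phi\times N}$ and independent of $\oo$. In addition to their cells in $M$,
agent 1 observes $z$ and agent 2 observes $z\oplus v(\oo)$. The propositions in $\Phi$
are interpreted as at $\oo$. Everyone interprets $p_j^1$ and $p_j^2$ as the
$(p,j)$-coordinates of $z$ and $z\oplus v(\oo)$, respectively. Each of these two
vectors is independent of $\oo$, so no agent's beliefs about $\oo$ change. Hence $\oo$
and $(\oo,z)$ satisfy the same explicit formulas over $\Phi$, and $M'\in\N_1$. In
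$M'$, $\xi_{p,j}$ agrees with $(p,j)$ everywhere. So $\ffi$ holds at the states where
$\theta_2$ fails.
\end{proof}

\section{Discussion}\label{sec:concl}

If beliefs are unrestricted, the translation of Halpern and Kets is as good as it
could be: up to equivalence, its image is everything in the modeler's language that
the agents' language determines. With a common prior, the boundary between the two
languages is of a different kind. Assumptions about interpretations then have
consequences in the agents' language (Proposition~\ref{pro:pad}), but no algorithm can
tell which claims that language settles (Theorem~\ref{thm:main}). The change does not
come about gradually as ambiguity increases. Among structures without ambiguity every
explicit formula is determined, while the lower bounds hold in full for every
$\epsilon>0$.

Two questions remain. First, we have not settled whether it is decidable that an
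explicit formula is equivalent in $\Mcp$ to a translation. That property is
recursively enumerable, by Proposition~\ref{pro:valid}, and is strictly stronger than
being determined. Second, $\theta_\A$ uses a common-belief operator to impose
$\lambda$ along a run of unbounded length. We do not know the complexity of being
determined under a common prior for formulas without this operator.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}%
\setlength{\itemsep}{0pt}}
\item Alur, R. and T.~A. Henzinger (1994). A really temporal logic.
\emph{Journal of the ACM 41}(1), 181--204.
\item Aumann, R.~J. (1976). Agreeing to disagree. \emph{Annals of Statistics
4}(6), 1236--1239.
\item Benthem, J. van (1983). \emph{Modal Logic and Classical Logic}. Bibliopolis.
\item Ely, J.~C. and M. P\k{e}ski (2006). Hierarchies of belief and interim
rationalizability. \emph{Theoretical Economics 1}, 19--65.
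\item Halpern, J.~Y. (2002). Characterizing the common prior assumption.
\emph{Journal of Economic Theory 106}(2), 316--355.
\item Halpern, J.~Y. and W. Kets (2012). Ambiguous language and differences in
beliefs. In \emph{Proc.\ KR 2012}, pp.\ 329--338. arXiv:1203.0699.
\item Halpern, J.~Y. and W. Kets (2014). A logic for reasoning about ambiguity.
arXiv:1401.2011.
\item Harel, D., A. Pnueli, and J. Stavi (1983). Propositional dynamic logic of
nonregular programs. \emph{Journal of Computer and System Sciences 26}(2),
222--243.
\item Kuijer, L., T. Tan, F. Wolter, and M. Zakharyaschev (2025). Separation and
definability in fragments of two-variable first-order logic with counting.
arXiv:2504.20491.
\item Larsen, K.~G. and A. Skou (1991). Bisimulation through probabilistic
testing. \emph{Information and Computation 94}(1), 1--28.
\item Li, C.~T. (2022). Undecidability of network coding, conditional information
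inequalities, and conditional independence implication. arXiv:2205.11461.
\item Liu, Q. (2015). Correlation and common priors in games with incomplete
information. \emph{Journal of Economic Theory 157}, 49--75.
\item Minsky, M.~L. (1967). \emph{Computation: Finite and Infinite Machines}.
Prentice-Hall.
\item Perea, A. and W. Kets (2015). When do types induce the same belief
hierarchy? CMS-EMS Discussion Paper 1586, Northwestern University.
\item Tarski, A. (1951). \emph{A Decision Method for Elementary Algebra and
Geometry} (2nd ed.). University of California Press.
\item Zhang, Z. and R.~W. Yeung (1997). A non-Shannon-type conditional inequality
of information quantities. \emph{IEEE Transactions on Information Theory 43}(6),
1982--1986.
\end{list}
\end{document}
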